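# Candidate sets for sequential D-optimal design on tensorized Schauder bases

Claude

*Autonomous unpublished manuscript*

**Keywords:** Optimal Designs, Sequential Designs, Schauder Basis, Norming Sets, Lower Bounds, MSC 62K05, 62L05, 41A63.

## Abstract

For a linear model made of $p$ tensorized Schauder functions in dimension $d$, Cohen, Déjean and Gadat locate the next point of a sequential D-optimal design in a grid of $O(p^d)$ candidates that does not depend on the current design. We study how many candidates are needed if a factor $L$ may be lost on the determinant, in the worst case over models and current designs. In dimension two, the exact order is $p^{1+1/K}$, where $K$ is the integer such that $(2K-1)^2\le L<(2K+1)^2$. In every dimension $d\ge2$, the order $p^d$ is necessary if and only if $L<\big(\frac{d+1}{d-1}\big)^2$. For $2\le L\le e^{\sqrt d}$, the best exponent of $p$ is $d/\log L$, up to absolute constant factors. All the candidate sets are explicit.

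## 1 Introduction

An unknown signal $\eta$ on $E=[0,1]^d$ is observed with noise at points chosen one after the other. It is estimated by least squares as

$$\hat\eta=\sum_{\Lambda\in I}\hat\theta_\Lambda\Lambda ,$$

where $I$ is a set of $p$ functions selected in a multi-resolution basis. The sequential D-optimal rule [W70] adds the point that maximizes the determinant of the information matrix. Each step therefore requires a global optimization over $E$.

Cohen, Déjean and Gadat [CDG12, Theorem 1] made this optimization finite for the Schauder basis. In dimension one, whatever the model and the current design, it is enough to examine the knots of the selected functions, that is, $O(p)$ points. In dimension $d$ they use the product of the sets of knots [CDG12, Section 5.4 and Remark 4]. This grid may have order $p^d$ points, so the benefit of a sparse model is largely lost. We ask whether a much smaller set can play the same role, possibly with a bounded loss on the criterion.

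In the optimal design literature, explicit designs are known for spline wavelet models [MZWF17], and candidates can be discarded with the help of a design that is already nearly optimal [HP07]. Here the candidates must serve for every current design, because that design may have been built for earlier models. The relevant tool is a *norming set*, on which the maximum of any function of the model controls its uniform norm. Such sets were used for polynomial designs in [BPV19].

In approximation theory, the closest results concern trigonometric polynomials with frequencies in a hyperbolic cross. In dimension two, Kashin and Temlyakov [KT98] showed that a bounded norming constant forces the number of points to grow with an exponent larger than one. The exponent $1+\frac12+\dots+\frac1d$ is reached in [DPTT19], and Dai and Prymak [DP26] recently brought it arbitrarily close to one at the price of a larger constant. For polynomials of bounded degree, norming constants independent of $d$ are obtained in [BKSVZ23]. These works deal with structured spaces, whereas model selection returns arbitrary sets of functions, with no bound on their resolution or their order of interaction. Moreover, a lower bound for norming sets does not by itself give a lower bound for designs, since information matrices are not arbitrary positive matrices.

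Our contribution has three parts, all in the worst case over models and current designs. We find the exact order of the number of candidates in dimension two, for every value of the loss $L$. We find in every dimension the exact loss at which the product grid stops being of optimal order. Finally, for $2\le L\le e^{\sqrt d}$, we show that the best exponent is of order $d/\log L$. This last upper bound comes from a simple rule, which applies the grid of [CDG12] to all small submodels. Its proof uses a result of voting theory [JMW20]. The lower bounds rely on a lemma that turns bad functions into bad designs while at most doubling the size of the model.

Section 2 defines the problem, Section 3 states the results and Section 4 lists what remains open. The proofs are in the appendix.

## 2 Model

### 2.1 Tensorized Schauder models

For $r\ge0$ and $0\le t<2^r$, let

$$\Lambda_{r,t}(u)=\max\big(0,\,1-|2(2^ru-t)-1|\big).$$

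The normalization of these triangles plays no role below. The *knots* of $\Lambda_{r,t}$ are its peak and the two ends of its support. The constant function has no knot.

A *regressor* is a product $\lambda_1(x_1)\cdots\lambda_d(x_d)$ in which each factor is $1$ or some $\Lambda_{r,t}$. A *model* $I$ is a finite nonempty set of regressors. They are linearly independent, and $V_I$ denotes their span.

Let $\mathcal S_i(I)$ consist of $0$, $1$ and the knots of the $i$-th factors of the elements of $I$. The *product grid* is

$$\mathcal S(I)=\mathcal S_1(I)\times\dots\times\mathcal S_d(I),\qquad |\mathcal S(I)|\le(3|I|+2)^d .$$

A design $\mathbf x$ is a finite list of points of $E$. If $\bar\Lambda_I(y)$ is the column vector of the regressors at $y$, the information matrix is

$$M_{\mathbf x,I}=\sum_{y\in\mathbf x}\bar\Lambda_I(y)\bar\Lambda_I(y)^T .$$

### 2.2 Loss of a candidate set

The *loss* $\ell(I,G)$ of a finite set $G\subset E$ is the smallest $L\ge1$ such that

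$$\max_{y\in E}\det M_{\mathbf x\cup y,I}\le L\,\max_{y\in G}\det M_{\mathbf x\cup y,I}\qquad\text{for every design }\mathbf x. \tag{1}$$

It is infinite if there is no such $L$. The location property of [CDG12] reads $\ell(I,\mathcal S(I))=1$. We study

$$m_d(p,L)=\max_{|I|\le p}\ \min\{|G|:\ \ell(I,G)\le L\},\qquad \alpha_d(L)=\limsup_{p\to\infty}\frac{\log m_d(p,L)}{\log p}.$$

The set $G$ may depend on $I$ in any way, and its points need not be dyadic. Unless stated otherwise, $d\ge2$. The letters $c$ and $C$ denote positive constants that depend only on their subscripts.

## 3 Size of the candidate sets

### 3.1 Generalities

Write $\|f\|_G=\max_G|f|$. The set $G$ is *$N$-norming* for $I$ if $\|f\|_E\le N\|f\|_G$ for all $f\in V_I$. Such a set has loss at most $N^2$ (Lemma 1 in the appendix).

On each cell of the product grid, an element of $V_I$ is affine in each variable. Hence $\mathcal S(I)$ is $1$-norming, which recovers the location property and gives $\alpha_d(L)\le d$.

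### 3.2 The two-dimensional case

In the plane, the exponent is a step function of the loss.

**Theorem 1** *Let $K\ge1$ be an integer and let $(2K-1)^2\le L<(2K+1)^2$. Then, for all $p\ge1$,*

$$c_K\,p^{1+1/K}\le m_2(p,L)\le C_K\,p^{1+1/K}.$$

Thus the order stays at $p^2$ for all $L<9$. It drops to $p^{3/2}$ at $L=9$, then to $p^{4/3}$ at $L=25$. No bounded loss restores the linear size available in dimension one. The upper bound is a case of the following construction.

**Proposition 1** *Let $d,K\ge1$, $|I|\le p$ and $b=\lceil(3p+1)^{1/K}\rceil$. There is a $(2K-1)^{d-1}$-norming set $G\subset\mathcal S(I)$ with*

$$|G|\le5|I|\,\big(3K(b+1)\big)^{d-1}.$$

### 3.3 Optimality of the product grid

The first jump of the exponent can be located in every dimension.

**Theorem 2** *Let $L_d=\big(\frac{d+1}{d-1}\big)^2$. For all $p\ge1$,*

$$m_d(p,L)\ge c_d\,p^d\quad\text{if }1\le L<L_d,\qquad\qquad m_d(p,L)\le C_d\,p^{d-1/3}\quad\text{if }L\ge L_d .$$

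### 3.4 Large dimensions

For $K\ge2$, the loss guaranteed by Proposition 1 is exponential in $d$. To obtain a loss independent of the dimension, fix an integer $t$ and use the following rule.

- For each submodel $A\subset I$ with at most $t$ regressors, form its product grid $\mathcal S(A)$.
- Maximize the determinant over the union $G_t(I)$ of these grids.

If $|I|\le p$, then $|G_t(I)|\le(3t+2)^d\,p^t$.

**Theorem 3**

*(i) For every $L\ge1$, we have $\alpha_d(L)\ge d/(2+\log_2L)$.*

*(ii) For every model $I$ and every integer $t\ge132\sqrt d$,*

$$\ell(I,G_t(I))\le4\exp(8200\,d/t).$$

*(iii) There are absolute constants $c,C>0$ such that*

$$c\,\frac d{\log L}\le\alpha_d(L)\le C\,\frac d{\log L}\qquad\text{whenever }2\le L\le e^{\sqrt d}.$$

For fixed small $\varepsilon$ and large $d$, the exponent $d$ can therefore be replaced by $\varepsilon d$ with a loss $e^{O(1/\varepsilon)}$. This loss depends neither on the dimension nor on the model, and no choice of candidates reduces it to $e^{o(1/\varepsilon)}$. The numerical constants have not been optimized, and (ii) is informative only for very large $d$.

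**Remark 1** *All the upper bounds come from norming sets. They remain valid when a nonnegative definite matrix is added to $M_{\mathbf x,I}$, as in the ridge criterion of [CDG12, Theorem 2].*

**Remark 2** *The lower bounds remain valid if (1) is required only for nonsingular $M_{\mathbf x,I}$ (see Section 5.1). Like the location property, they concern arbitrary current designs. We do not claim that the algorithm of [CDG12] generates the worst ones.*

## 4 Conclusion

In the worst case, the product grid of [CDG12] has the right order of size for an exact sequential step, and for any loss below $L_d$. Beyond this value it can be reduced polynomially. The reduction is determined for all losses in dimension two. In higher dimension its exponent is determined up to absolute factors for $2\le L\le e^{\sqrt d}$.

The exact function $\alpha_d$ remains unknown for $d\ge3$. We also do not know whether Theorem 3(iii) extends to $L\le e^d$. The restriction in our proof comes from comparing a tail probability with the growth of a Chebyshev polynomial.

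## 5 Appendix

### 5.1 From functions to designs

Call a nonzero $f\in V_I$ *rigid* if every element of $V_I$ that vanishes on the zero set of $f$ is a multiple of $f$.

**Lemma 1**

*(a) If $G$ is $N$-norming, then $\ell(I,G)\le N^2$.*

*(b) If $f$ is rigid, then $\ell(I,G)\ge\|f\|_E^2/\|f\|_G^2$.*

*(c) If $|G|<|I|$, then $\ell(I,G)=\infty$. In particular, $\alpha_d(L)\ge1$.*

*Proof:* Write $\bar\Lambda=\bar\Lambda_I$. The adjugate of a nonnegative definite matrix $M$ is nonnegative definite, say $\operatorname{adj}M=B^TB$, and

$$\det\big(M+\bar\Lambda(y)\bar\Lambda(y)^T\big)=\det M+|B\bar\Lambda(y)|^2. \tag{2}$$

For each unit vector $u$, the function $\langle u,B\bar\Lambda\rangle$ belongs to $V_I$. Hence $\max_E|B\bar\Lambda|\le N\max_G|B\bar\Lambda|$. Since $N\ge1$ and $\det M\ge0$, this proves (a).

If $f=\langle\theta,\bar\Lambda\rangle$ is rigid, the vectors $\bar\Lambda(z)$ with $f(z)=0$ span $\theta^\perp$. Take as design $|I|-1$ zeros that give a basis of $\theta^\perp$. The adjugate of its information matrix is $\gamma\theta\theta^T$ with $\gamma>0$. Then (2) equals $\gamma f(y)^2$, which proves (b).

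For (c), complete $G$ with points of $E$ until the vectors $\bar\Lambda$ span a hyperplane. Its normal vector defines a rigid function that vanishes on $G$. □

To justify Remark 2, add to the design in (b) a zero $z_0$ of $f$ that lies in the closure of $\{f\ne0\}$. Such a point exists when $|I|\ge2$, because $E$ is connected. The determinant (2) is still a positive multiple of $f(y)^2$. Moving $z_0$ slightly into $\{f\neq0\}$ makes the design nonsingular and changes (2) by a uniformly small amount.

The functions in our lower bounds need not be rigid. We make them rigid by adding very fine regressors.

**Lemma 2** *Let $I$ contain the constant regressor, let $\mathcal F\subset V_I$ be finite and let $\delta>0$. There is a model $I'\supset I$ with $|I'|\le2|I|$ such that, for each $f\in\mathcal F$, the space $V_{I'}$ contains a rigid function $\tilde f$ satisfying*

$$|\tilde f|\le|f|+\delta\ \text{ on }E,\qquad\|\tilde f\|_E\ge\|f\|_E-\delta .$$

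*Proof:* Let $p=|I|$, and let $\Omega$ be the union of the open cells of the grid $\mathcal S(I)$. The common kernel in $V_I$ of the linear forms $g\mapsto\partial_ig(y)$, for $y\in\Omega$ and $i\le d$, consists of the constants. Choose $p-1$ independent forms among them, indexed by pairs $(i_l,y_l)$, and set

$$W(f,g)=\big(f(y_l)\,\partial_{i_l}g(y_l)-g(y_l)\,\partial_{i_l}f(y_l)\big)_{1\le l\le p-1}.$$

Let $\Delta(f)$ be the determinant of $W(f,\cdot)$ on the span of the nonconstant regressors. The expression $\Delta(f)\prod_lf(y_l)$ is a polynomial in $f$ that does not vanish at $f=1$. After moving each $f\in\mathcal F$ by less than $\delta$ in uniform norm, we may assume that it vanishes at no element of $\mathcal F$. It now suffices to prove the two inequalities with $\delta=0$.

This nonvanishing persists under small moves of the $y_l$. We may thus take the $y_l$ to be the centres of distinct dyadic cubes $Q_l\subset\Omega$ of equal side, so small that

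$$\tfrac23\le f/f(y_l)\le\tfrac43\quad\text{on }Q_l,\qquad\text{for all }f\in\mathcal F .$$

Let $w_l$ be the regressor with support $Q_l$. Put $I'=I\cup\{w_1,\dots,w_{p-1}\}$ and

$$\tilde f=f-\tfrac43\sum_lf(y_l)\,w_l .$$

On $Q_l$ we have $-\frac23\le\tilde f/f(y_l)\le f/f(y_l)$, so $|\tilde f|\le|f|$ everywhere. Also $\tilde f=f$ on $\mathcal S(I)$, where $|f|$ attains its maximum. This gives both inequalities.

It remains to prove rigidity. Consider the segment that crosses $Q_l$ through $y_l$ in direction $i_l$. The function $\tilde f/f(y_l)$ is positive at its ends and equals $-\frac13$ at its centre. So $\tilde f$ has two zeros on the segment, and $w_l=3f/(4f(y_l))$ at both.

Suppose that $\tilde g=g+\sum_l\theta_lw_l$, with $g\in V_I$, vanishes at all these zeros. Set $\kappa_l=3\theta_l/(4f(y_l))$. The function $g+\kappa_lf$ is affine on the $l$-th segment and has two zeros there, so it vanishes on that segment. Therefore $W(f,g)=0$.

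The map $W(f,\cdot)$ has rank $p-1$ and $W(f,f)=0$, so $g=\gamma f$ for some real $\gamma$. Then $\kappa_l=-\gamma$ for all $l$, and $\tilde g=\gamma\tilde f$. □

**Lemma 3** *Let $I$ contain the constant regressor, and let $\mathcal F\subset V_I$ be a finite family with $\|f\|_E\ge N$ for all $f\in\mathcal F$. Suppose that for every $G$ with $|G|<m$, some $f\in\mathcal F$ satisfies $\|f\|_G\le1$. Then $m_d(2|I|,L)\ge m$ for all $1\le L<N^2$.*

*Proof:* Choose $\delta>0$ with $(N-\delta)/(1+\delta)>\sqrt L$, and take $I'$ from Lemma 2. By Lemma 1(b), every $G$ with $|G|<m$ has $\ell(I',G)>L$. □

### 5.2 Lower bounds

We superpose bumps around a random point and show that no candidate meets too many of them. Similar volume arguments are classical in range searching [C90].

Let $U_n$ be the span of $1$ and the $\Lambda_{r,t}$ with $r<n$. It has dimension $2^n$. It consists of the continuous functions that are affine on each dyadic interval of length $2^{-n}$ and take the same value at $0$ and $1$.

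Identify $0$ and $1$. For $u\in[0,1)$, let $\tau_{n,u}\in U_n$ equal $1$ at the ends of the interval $[s2^{-n},(s+1)2^{-n})$ containing $u$, and $0$ at the other multiples of $2^{-n}$. Then $0\le\tau_{n,u}\le1$ and $\tau_{n,u}(u)=1$. For fixed $v$ and uniformly distributed $u$,

$$\mathbb P\big(\tau_{n,u}(v)\ne0\big)\le3\cdot2^{-n}. \tag{3}$$

For each $n$ there are finitely many such functions.

**Proof of the lower bound in Theorem 1:** Fix an integer $h\ge1$. Let $I$ be the model that spans $\sum_{j=0}^KU_{jh}\otimes U_{(K-j)h}$, so that $|I|\le(K+1)2^{Kh}$. For $x\in[0,1)^2$, set

$$\sigma_j(y)=\tau_{jh,x_1}(y_1)\,\tau_{(K-j)h,x_2}(y_2),\qquad f_x=2\sum_{j=0}^K\sigma_j-1 .$$

These functions form a finite family in $V_I$, and $f_x(x)=2K+1$. Moreover $|f_x(y)|\le1$ whenever at most one $\sigma_j(y)$ is nonzero.

Let $x$ be uniform. For fixed $y$ and $j<j'$, (3) gives

$$\mathbb P\big(\sigma_j(y)\sigma_{j'}(y)\ne0\big)\le9\cdot2^{-j'h-(K-j)h}\le9\cdot2^{-(K+1)h}.$$

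There are at most $K^2$ such pairs. If $|G|<2^{(K+1)h}/(9K^2)$, a union bound provides an $x$ with $\|f_x\|_G\le1$. For $L<(2K+1)^2$, Lemma 3 yields

$$m_2\big(2(K+1)2^{Kh},L\big)\ge\frac{2^{(K+1)h}}{9K^2}.$$

Since $h$ is arbitrary and $m_2(p,L)\ge1$ is nondecreasing in $p$, the bound follows. □

**Lemma 4** *Let $1\le q\le j<d$ and $N=2\binom dq/\binom jq-1$. If $1\le L<N^2$, then $m_d(p,L)\ge c_d\,p^{(j+1)/q}$ for all $p\ge1$.*

*Proof:* Let $I$ consist of the regressors whose factors lie in $U_n$, with at most $q$ nonconstant factors. Then $|I|\le2^{d+nq}$. With $e_q$ the elementary symmetric polynomial of degree $q$, set

$$f_x(y)=\frac{2}{\binom jq}\,e_q\big(\tau_{n,x_1}(y_1),\dots,\tau_{n,x_d}(y_d)\big)-1 .$$

We have $f_x\in V_I$ and $f_x(x)=N$. If at most $j$ arguments of $e_q$ are nonzero, then $|f_x(y)|\le1$. For fixed $y$ and uniform $x$, (3) shows that this condition fails with probability at most $6^d2^{-n(j+1)}$. A union bound and Lemma 3 give

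$$m_d(2^{d+1+nq},L)\ge6^{-d}\,2^{n(j+1)} .$$

We conclude by monotonicity in $p$. □

**Proof of the lower bound in Theorem 2:** Apply Lemma 4 with $q=1$ and $j=d-1$. Then $N=(d+1)/(d-1)$. □

**Proof of Theorem 3(i):** Take $j=\lfloor d/2\rfloor$ and $q=\lfloor\log_4L\rfloor+1$, so that $2q\le2+\log_2L$.

If $q\le j$, then $\binom dq/\binom jq\ge2^q$, and $N^2\ge4^q>L$. Lemma 4 gives $\alpha_d(L)\ge(j+1)/q\ge d/(2q)$.

If $q>j$, then $d/(2q)<1\le\alpha_d(L)$ by Lemma 1(c). □

### 5.3 Upper bounds in fixed dimension

The first construction combines the differences of interpolation operators used for sparse grids [S63] with the recursion of range trees [B80].

**Proof of Proposition 1:** Keep $p$, $K$ and $b$ fixed, and argue by induction on $d$ for all models with at most $p$ elements. For $d=1$, take $G=\mathcal S(I)$, which has at most $5|I|$ points.

For $d\ge2$, list $\mathcal S_1(I)$ as $0=s_0<\dots<s_\nu=1$, where $\nu\le3p+1\le b^K$. For $0\le k\le K$, let

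$$T_k=\{s_j:\ b^{K-k}\text{ divides }j\}\cup\{1\}.$$

These sets increase from $T_0=\{0,1\}$ to $T_K=\mathcal S_1(I)$. A closed interval $J$ between consecutive points of $T_{k-1}$ contains at most $b+1$ points of $T_k$. If $P_k$ is piecewise affine interpolation on $T_k$ in the first variable, every $f\in V_I$ satisfies

$$f=P_1f+\sum_{k=2}^KP_k(f-P_{k-1}f). \tag{4}$$

For $k=1$ and $J=[0,1]$, set $I_{k,J}=I$. For $k\ge2$, let $I_{k,J}$ consist of the regressors of $I$ whose first factor has a knot in the interior of $J$. For each $k$, we have $\sum_J|I_{k,J}|\le3|I|$.

Deleting the first factors in a nonempty $I_{k,J}$ gives a model in dimension $d-1$. The induction hypothesis provides an $N'$-norming set $G_{k,J}$ for it, with $N'=(2K-1)^{d-2}$. Put $G_{k,J}=\emptyset$ if $I_{k,J}$ is empty, and define

$$G=\bigcup_{k=1}^K\bigcup_J\,(T_k\cap J)\times G_{k,J}.$$

Its cardinality is at most $(b+1)\cdot3K|I|\cdot5(3K(b+1))^{d-2}$, as required.

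For $s\in T_1$, the function $f(s,\cdot)$ is bounded by $N'\|f\|_G$. Hence $\|P_1f\|_E\le N'\|f\|_G$.

For $k\ge2$ and $s\in T_k\cap J$, consider $(f-P_{k-1}f)(s,\cdot)$. Regressors whose first factor is affine on $J$ do not contribute to it, so it lies in the span of the model obtained from $I_{k,J}$. On $G_{k,J}$ it is bounded by $2\|f\|_G$, since $s$ and both ends of $J$ belong to $T_k\cap J$. It is therefore bounded by $2N'\|f\|_G$ everywhere.

The $k$-th term of (4) is a pointwise convex combination of such functions and obeys the same bound. Summing gives $\|f\|_E\le(2K-1)N'\|f\|_G$. □

With $d=2$ and Lemma 1(a), this completes the proof of Theorem 1.

**Proof of the upper bound in Theorem 2:** Let $|I|\le p$ and $b=\lceil p^{2/3}\rceil$. In each coordinate, choose a subset $T_i\subset\mathcal S_i(I)$, containing $0$ and $1$, that cuts $[0,1]$ into at most $b$ closed intervals, each with at most $6p/b$ points of $\mathcal S_i(I)$.

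Call a product of such intervals a *bad* box if there is a regressor of $I$ with two factors that each have a knot in the interior of the corresponding side. There are at most $9\binom d2p\,b^{d-2}$ bad boxes.

Let $G$ consist of the points $y\in\mathcal S(I)$ that lie in a bad box or have $y_i\in T_i$ for some $i$. Then

$$|G|\le d(b+1)(5p)^{d-1}+9\tbinom d2\,p\,b^{d-2}(6p/b)^d\le C_d\,p^{d-1/3}.$$

Let $f\in V_I$, and let $|f|$ be maximal at $x\in\mathcal S(I)$. If $x$ lies in a bad box, then $x\in G$. Otherwise take a box containing $x$, and let $\Pi_i$ be affine interpolation in the $i$-th variable between the ends of its $i$-th side.

For each regressor $\Lambda\in I$, all factors except possibly one, of index $i_0$, are affine on this box. There we have $\Pi_i\Lambda=\Lambda$ for $i\ne i_0$, and $\Pi_1\cdots\Pi_d\Lambda=\Pi_{i_0}\Lambda$. By linearity,

$$(d-1)f(x)=\sum_{i=1}^d\Pi_if(x)-\Pi_1\cdots\Pi_df(x).$$

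Each of the $d+1$ interpolated values is a convex combination of values of $f$ on $G$. So $G$ is $\frac{d+1}{d-1}$-norming, and Lemma 1(a) applies. □

### 5.4 Upper bound in large dimension

Suppose that each of $n$ voters $v$ gives a real score $u_v(z)$ to each element $z$ of a finite set $I$. For $A\subset I$, let $u_v(A)=\max_{z\in A}u_v(z)$, with $u_v(\emptyset)=-\infty$. Say that $z$ *beats* $A$ for $v$ if $u_v(z)>u_v(A)$.

The next lemma is a form of the theorem of Jiang, Munagala and Wang [JMW20] on approximately stable committees, which builds on [CJMW20]. We include a proof along their lines.

**Lemma 5** *For each integer $k\ge1$, there is a nonempty $A\subset I$ with $|A|\le2k$ such that every $z\in I$ beats $A$ for at most $8n/k$ voters.*

*Proof:* Fix a set $W$ of voters and an integer $h\ge0$. Consider the game in which one player chooses $z$ and the other chooses $A$ with $|A|\le h$. The payoff is the number of voters of $W$ for which $z$ beats $A$.

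Against any distribution of $z$, form $A$ from $h$ independent draws of that distribution. By symmetry, the expected payoff is at most $|W|/(h+1)$. The minimax theorem then gives a random set $\mathbf A$ whose expected payoff is at most $|W|/(h+1)$ against every $z$.

Let $a_v$ be the smallest value with $\mathbb P(u_v(\mathbf A)\le a_v)\ge\frac14$. Then $\mathbb P(u_v(\mathbf A)<a_v)<\frac14$. So for some realization $A$, the set $W'=\{v\in W:u_v(A)<a_v\}$ has at most $|W|/4$ elements.

If $z$ beats $A$ for a voter $v\in W\setminus W'$, then $u_v(z)>a_v$, so $z$ beats $\mathbf A$ for $v$ with probability at least $\frac14$. For each $z$, there are thus at most $4|W|/(h+1)$ such voters.

Start from the set $W_0$ of all voters. Repeat this step with $h_l=\lfloor k2^{-l}\rfloor$ and $W_{l+1}=W_l'$ until no voter remains. The union of the chosen sets has at most $2k$ elements. Any $z$ beats it for at most

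$$\sum_{l\ge0}\frac{4\,n4^{-l}}{k2^{-l}}=\frac{8n}k$$

voters. If the union is empty, add any element of $I$. □

To prove Theorem 3(ii), we interpolate on a random box and extrapolate in the parameter of its distribution. The reduction to a univariate polynomial, followed by a Chebyshev bound, is a classical device (see [LN90]). Lemma 5 is what keeps the degree small for an arbitrary model.

**Proof of Theorem 3(ii):** Let $G=G_t(I)$ and $f\in V_I$. Fix $x\in E$ with $x_i\notin\mathcal S_i(I)$ for all $i$. Such points are dense in $E$. Set $k=\lfloor t/11\rfloor$, so that $k\ge t/12$ because $t\ge132$.

*Step 1: submodels.* For $z\in I$, let $J_i(z)=[a_i(z),b_i(z)]$ be the interval between consecutive points of $\mathcal S_i(\{z\})$ that contains $x_i$. The $i$-th factor of $z$ is affine on $J_i(z)$. Attach to coordinate $i$ two voters, with scores $a_i(z)$ and $-b_i(z)$.

For a submodel $A$, put $J_i(A)=\bigcap_{z\in A}J_i(z)$. If $z$ beats $A$ for neither voter of $i$, then $J_i(A)\subset J_i(z)$.

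Apply Lemma 5 with $n=2d$ and $2^jk$ in place of $k$. For each $j\ge0$, we obtain a submodel $A_j$ with $|A_j|\le2^{j+1}k$. The nested intervals $J_{i,j}=\bigcap_{l\le j}J_i(A_l)$ satisfy, for every $z\in I$,

$$\#\{i:\ \text{the }i\text{-th factor of }z\text{ is not affine on }J_{i,j}\}\le\frac{16d}{2^jk}. \tag{5}$$

Fix $R\ge1$ such that the right side is less than $1$ for $j=R$. For each $i$ and $j$, choose at most two members of $A_j$ that provide the two ends of $J_i(A_j)$. Call them the *delegates* of $i$ at stage $j$.

*Step 2: a random box.* Let $\rho\in[0,1]$. For each $1\le j\le R$ and each member of $A_j$, toss an independent coin with success probability $\rho^j$. Let $g_i$ be the largest $j\in\{0,\dots,R\}$ such that, at every stage $1,\dots,j$, the coins of the delegates of $i$ succeed.

Let $\Pi f$ be the function that is affine in each variable and agrees with $f$ at the vertices of the box $\prod_iJ_{i,g_i}$. This box contains $x$. Set

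$$F(\rho)=\mathbb E_\rho\,\Pi f(x).$$

For $\rho=1$, all $g_i$ equal $R$. By (5), every factor of every regressor is then affine on the corresponding side, so $F(1)=f(x)$.

*Step 3: the degree of $F$.* Consider one regressor $z$, with factors $\lambda_i$. Let $j_i\le R$ be the least $j$ such that $\lambda_i$ is affine on $J_{i,j}$.

The value $\Pi z(x)$ is the product over $i$ of the affine interpolants of $\lambda_i$ on $J_{i,g_i}$, evaluated at $x_i$. The $i$-th of these equals $\lambda_i(x_i)$ as soon as $g_i\ge j_i$. It therefore depends only on $\min(g_i,j_i)$, hence only on the coins of the delegates of $i$ at stages $1,\dots,j_i$.

By (5), at most $16d/(2^{j-1}k)$ coordinates have $j_i\ge j$. So $\Pi z(x)$ depends on at most $32d/(2^{j-1}k)$ coins of stage $j$. Its expectation is affine in the success probability of each coin. By linearity in $f$, the function $F$ is a polynomial of degree

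$$D\le\sum_{j\ge1}j\,\frac{32d}{2^{j-1}k}=\frac{128d}k\le\frac{1536\,d}t .$$

*Step 4: small values of $\rho$.* Let $\rho\le\frac14$, and let $X$ be the number of successful coins. Then

$$\mathbb EX\le\sum_{j\ge1}2^{j+1}k\,4^{-j}=2k,\qquad\text{so}\qquad\mathbb Ee^X\le e^{2k(e-1)} .$$

Let $A$ consist of $A_0$ and all regressors with a successful coin. The vertices of the random box belong to $\mathcal S(A)$, and $|A|\le2k+X$. By Markov's inequality,

$$\mathbb P(|A|>t)\le e^{-t+2ek}\le e^{-t/2}.$$

The value $\Pi f(x)$ is a convex combination of the values of $f$ at the vertices, and these vertices lie in $G$ when $|A|\le t$. Thus

$$|F(\rho)|\le\|f\|_G+e^{-t/2}\|f\|_E\qquad\text{for }0\le\rho\le\tfrac14 .$$

*Step 5: extrapolation.* A polynomial of degree $D$ bounded by $1$ on $[-1,1]$ is bounded at the point $7$ by the value of the Chebyshev polynomial of degree $D$, which is at most $14^D$. We apply this in the variable $8\rho-1$. Since $1536\log14<4100$,

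$$|f(x)|=|F(1)|\le e^{4100d/t}\big(\|f\|_G+e^{-t/2}\|f\|_E\big).$$

The assumption $t\ge132\sqrt d$ gives $4100d/t\le t/4$. The coefficient of $\|f\|_E$ is therefore at most $e^{-t/4}\le\frac12$. Taking the supremum over $x$, we find that $G$ is $2e^{4100d/t}$-norming. Lemma 1(a) concludes. □

**Proof of Theorem 3(iii):** For $L\ge2$, part (i) gives $\alpha_d(L)\ge d/(3\log_2L)$.

For $2\le L<16$, the upper bound follows from $\alpha_d(L)\le d$. For $16\le L\le e^{\sqrt d}$, take $t=\lceil16400\,d/\log L\rceil$. Then $t\ge132\sqrt d$, and part (ii) bounds the loss of $G_t(I)$ by $4\sqrt L\le L$. Since $|G_t(I)|\le(3t+2)^dp^t$, we obtain $\alpha_d(L)\le t\le16401\,d/\log L$. □

## References

[B80] Bentley J. L. (1980). Multidimensional divide-and-conquer. *Communications of the ACM*, 23, 214–229.

[BKSVZ23] Becker L., Klein O., Slote J., Volberg A. and Zhang H. (2023). Dimension-free discretizations of the uniform norm by small product sets. arXiv:2310.07926.

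[BPV19] Bos L., Piazzon F. and Vianello M. (2019). Near optimal polynomial regression on norming meshes. *Sampling Theory and Applications (SampTA 2019)*.

[C90] Chazelle B. (1990). Lower bounds for orthogonal range searching: II. The arithmetic model. *Journal of the ACM*, 37, 439–463.

[CDG12] Cohen S., Déjean S. and Gadat S. (2012). Adaptive sequential design for regression on multi-resolution bases. *Statistics and Computing*, 22(3), 753–772.

[CJMW20] Cheng Y., Jiang Z., Munagala K. and Wang K. (2020). Group fairness in committee selection. *ACM Transactions on Economics and Computation*, 8(4).

[DP26] Dai F. and Prymak A. (2026). Sampling discretization of the uniform norm for hyperbolic-cross trigonometric polynomials. arXiv:2610.07679.

[DPTT19] Dai F., Prymak A., Temlyakov V. N. and Tikhonov S. (2019). Integral norm discretization and related problems. *Russian Mathematical Surveys*, 74, 579–630.

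[HP07] Harman R. and Pronzato L. (2007). Improvements on removing nonoptimal support points in D-optimum design algorithms. *Statistics & Probability Letters*, 77, 90–94.

[JMW20] Jiang Z., Munagala K. and Wang K. (2020). Approximately stable committee selection. *Proceedings of the 52nd ACM Symposium on Theory of Computing*, 463–472.

[KT98] Kashin B. S. and Temlyakov V. N. (1998). On a certain norm and related applications. *Mathematical Notes*, 64, 551–554.

[LN90] Linial N. and Nisan N. (1990). Approximate inclusion-exclusion. *Combinatorica*, 10, 349–365.

[MZWF17] Maronge J. M., Zhai Y., Wiens D. P. and Fang Z. (2017). Optimal designs for spline wavelet regression models. *Journal of Statistical Planning and Inference*, 184, 94–104.

[S63] Smolyak S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Mathematics Doklady*, 4, 240–243.

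[W70] Wynn H. P. (1970). The sequential generation of D-optimum experimental designs. *Annals of Mathematical Statistics*, 41, 1655–1664.
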